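# Inertial Krasnoselskii–Mann Method with Non-Summable Inertial Steps in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inertial Krasnoselskii–Mann method for a nonexpansive mapping, having a fixed point, on a real Banach space $E$ of dimension at least two. The relaxation parameters stay away from $0$ and $1$, the inertial parameters lie in $[0,\theta]$ with $\theta<1$, and the $n$-th inertial step has length at most $\epsilon_n$. Shehu and Gibali obtained weak convergence in uniformly convex and $q$-uniformly smooth spaces when $\sum\epsilon_n<\infty$. We prove weak convergence in every uniformly convex space when $\sum\rho_E(\epsilon_n)<\infty$, where $\rho_E$ is the modulus of smoothness. If $\{\epsilon_n\}$ is nonincreasing, the same condition gives residuals of order $O(n^{-1/2})$ in any Banach space. For nonincreasing $\{\epsilon_n\}$ and $\theta>0$, the condition is also necessary for convergence for all mappings and parameters in $L_p$, $1<p<\infty$, and in a uniformly convex plane with any prescribed modulus of smoothness, up to equivalence.

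**Keywords:** Krasnoselskii–Mann; inertial method; nonexpansive mapping; modulus of smoothness; rate of asymptotic regularity

## 1. Introduction

Let $E$ be a real Banach space and $T:E\to E$ a nonexpansive mapping. We are concerned with the problem

$$\text{find } \hat x\in E \text{ such that } T\hat x=\hat x. \tag{1}$$

Inclusions $0\in Ax+Bx$ with accretive operators take this form through forward-backward splitting. The inertial Krasnoselskii–Mann method for (1) reads

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\lambda_n)w_n+\lambda_nTw_n. \tag{2}$$

In Hilbert spaces, Maingé [3], following Alvarez and Attouch [2], proved weak convergence under the on-line condition $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$. Other Hilbert space results replace this condition by inequalities that couple $\theta_n$ with $\lambda_n$; see [4–6].

Shehu and Gibali [1] (Theorem 1) carried the on-line approach to Banach spaces. They take $\{\epsilon_n\}\in\ell_1$ and require both $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$ and $\theta_n\|x_n-x_{n-1}\|^q\le\epsilon_n$. As their abstract indicates, the space is uniformly convex and $q$-uniformly smooth; smoothness is used in the proof and in the appeal to Reich's theorem [7]. Under this rule the inertia is a summable perturbation of the classical method. For arbitrary perturbations, summability cannot be relaxed, as $T=I$ shows [10] (Remark 2.5).

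We show that inertial steps may be much longer than arbitrary errors, and we determine by how much. Let $0<a\le\lambda_n\le b<1$, $0\le\theta_n\le\theta<1$ and $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and let (1) have a solution. Our contributions are the following.

- If $E$ is uniformly convex and $\sum\rho_E(\epsilon_n)<\infty$, then (2) converges weakly. No smoothness is assumed. In $q$-uniformly smooth spaces, $\ell_1$ is thereby replaced by $\ell_q$.
- In any Banach space, the same condition gives $\|x_n-Tx_n\|=O(n^{-1/2})$ when $\{\epsilon_n\}$ is nonincreasing.
- For nonincreasing $\{\epsilon_n\}$ and $\theta>0$, the condition is exact in $L_p$, $1<p<\infty$. It is also exact in a suitable uniformly convex plane for each modulus of smoothness.

Section 2 collects known facts and proves three lemmas. Section 3 contains the algorithm and its analysis, Section 4 treats sharpness, and Section 5 concludes.

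## 2. Preliminaries

All spaces are real and have dimension at least two. The *modulus of smoothness* of $E$ is

$$\rho(t)=\rho_E(t)=\sup\left\{\frac{\|x+ty\|+\|x-ty\|}{2}-1:\ \|x\|=\|y\|=1\right\}.$$

The space is *$q$-uniformly smooth*, $1<q\le2$, if $\rho(t)\le Ct^q$ for some $C$. It is *uniformly convex* if its modulus of convexity $\delta_E$ is positive on $(0,2]$.

A bounded sequence $\{p_i\}$ with $\|p_i-Tp_i\|\to0$ is an *approximate fixed point sequence* (afps). We denote by $\mathcal V(T)$ the set of convex Lipschitz functions $V:E\to[0,\infty)$ such that $V(Tx)\le V(x)$ for all $x$. For example, $\|\cdot-p\|\in\mathcal V(T)$ when $p\in Fix(T)$. We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$.

**Lemma 1** ([11], Section 1.e)**.** *The function $\rho$ is convex and $\sqrt{1+t^2}-1\le\rho(t)\le t$. There is an absolute constant $L\ge1$ such that $\rho(kt)\le Lk^2\rho(t)$ for all $k\ge1$, $t\ge0$.*

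In particular, $\rho(t)/t$ is nondecreasing and $t^2\le3\rho(t)$ on $[0,1]$.

**Lemma 2** (Browder; see [12])**.** *If $E$ is uniformly convex and $T$ is nonexpansive, every weak cluster point of an afps is a fixed point of $T$.*

**Lemma 3** (Bessaga–Pełczyński and Gurarii–Gurarii; see [13], Chapters V and VIII)**.** *Every weakly null sequence in a uniformly convex space has a subsequence $\{\xi_j\}$ for which there are $r>1$ and $C$ such that $\|\sum c_j\xi_j\|\le C(\sum|c_j|^r)^{1/r}$ for all finitely supported $\{c_j\}$.*

The next fact is standard (compare [15]). We include its short proof.

**Lemma 4.** *Let $E$ be uniformly convex, $t\in(0,1)$, $M>0$ and $\eta\in(0,1)$. There is $\gamma>0$ such that*

$$\|u-v\|\le M,\quad \|z-u\|\le t\|u-v\|+\gamma,\quad \|z-v\|\le(1-t)\|u-v\|+\gamma$$

*imply $\|z-(1-t)u-tv\|\le\eta$. Consequently, if $T$ is nonexpansive and $\{p_i\}$, $\{p_i'\}$ are afps, so is $\{(1-t)p_i+tp_i'\}$.*

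**Proof.** Put $m=(1-t)u+tv$ and $r=t\|u-v\|+\gamma$, with $\gamma\le1$. The vectors $z-u$ and $m-u$ have norm at most $r$. The point $(z+m)/2$ is within $(1-t)\|u-v\|+\gamma$ of $v$, so its distance from $u$ is at least $r-2\gamma$. If $\|z-m\|>\eta$, then $r>\eta/2$ and

$$2\gamma\ge r\,\delta_E(\eta/r)\ge\tfrac\eta2\,\delta_E\big(\eta/(M+1)\big).$$

This is false for small $\gamma$. For the last claim take $u=p_i$, $v=p_i'$ and $z=Tm$. □

**Lemma 5.** *Let $T$ be nonexpansive, $V\in\mathcal V(T)$ and $\eta\in(0,1)$. There are $W\in\mathcal V(T)$ and $C$ such that $|W-V|\le\eta$ and*

$$W(x+h)+W(x-h)-2W(x)\le C\rho(\|h\|)\qquad(x\in E,\ \|h\|\le1). \tag{3}$$

**Proof.** By scaling we may assume that $V$ is $1$-Lipschitz. Let $\mu=\eta/2$. Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi'(s)=\min\{1,(s-\mu)_+/\mu\}$. It is convex and nondecreasing, and $\psi(s)\ge s-\eta$. Consider the infimal convolution

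$$W(x)=\inf_{z\in E}\{V(z)+\psi(\|x-z\|)\}.$$

Then $W$ is convex, nonnegative and $1$-Lipschitz, and $V-\eta\le W\le V$. For every $z$,

$$W(Tx)\le V(Tz)+\psi(\|Tx-Tz\|)\le V(z)+\psi(\|x-z\|),$$

so $W\in\mathcal V(T)$. Since $\psi'$ is $1/\mu$-Lipschitz, is at most $1$ and vanishes on $[0,\mu]$, every $u\in E$ satisfies

$$\begin{aligned}\psi(\|u+h\|)+\psi(\|u-h\|)-2\psi(\|u\|)&\le\psi'(\|u\|)\big(\|u+h\|+\|u-h\|-2\|u\|\big)+\|h\|^2/\mu\\&\le2\mu\rho(\|h\|/\mu)+\|h\|^2/\mu .\end{aligned}$$

By Lemma 1 this is at most $C\rho(\|h\|)$. Taking $u=x-z$ and the infimum over $z$ gives (3). □

The following criterion takes the place of Opial's lemma. The use of limits of norms of convex combinations goes back to Reich [7] and Bruck [15]. Their arguments compare two orbits, which we avoid, because the on-line rule controls the steps of only one orbit.

**Lemma 6.** *Let $E$ be uniformly convex, $T$ nonexpansive, and $\{x_n\}$ an afps such that $\{V(x_n)\}$ converges for every $V\in\mathcal V(T)$. Then $\{x_n\}$ converges weakly to a point of $Fix(T)$.*

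**Proof.** By reflexivity and Lemma 2, weak cluster points exist and are fixed points. Suppose there are two of them. After a translation, they are $0$ and $g\ne0$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

*Step 1.* Let $\{p_i\}$ be an afps, $t\in(0,1)$ and $\Theta(x)=\lim_{\mathcal U}\|(1-t)p_i+tx\|$. We claim that $\{\Theta(x_n)\}$ converges.

The function $V_0(x)=\lim_{\mathcal U}\|x-p_i\|$ belongs to $\mathcal V(T)$, so $R=\lim V_0(x_n)$ exists. Put $m_{n,i}=(1-t)p_i+tx_n$, and let $M$ bound all $\|x_n-p_i\|$ and $\|m_{n,i}\|$. Given $\eta\in(0,1)$, take $\gamma$ from Lemma 4, put $K=2M/\gamma$, and define

$$V(x)=\lim_{\mathcal U}\ \inf_{z\in E}\Big\{\|z\|+K\big(\|z-p_i\|-tR\big)_++K\big(\|z-x\|-(1-t)R\big)_+\Big\}.$$

The expression in braces is jointly convex in $(x,z)$ and $K$-Lipschitz in $x$. Replacing $(x,z)$ by $(Tx,Tz)$ increases it by at most $K\|Tp_i-p_i\|$. Hence $V\in\mathcal V(T)$. The choice $z=m_{n,i}$ gives

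$$V(x_n)\le\Theta(x_n)+K|V_0(x_n)-R|.$$

For large $n$ we have $\big|\|x_n-p_i\|-R\big|<\gamma/2$ for all $i$ in a member of $\mathcal U$. Take such $n,i$ and $x=x_n$. If one of the two positive parts exceeds $\gamma/2$, the expression in braces is at least $M\ge\|m_{n,i}\|$. Otherwise $\|z-m_{n,i}\|\le\eta$ by Lemma 4. Thus $V(x_n)\ge\Theta(x_n)-\eta$ for large $n$. Since $\{V(x_n)\}$ converges and $\eta$ is arbitrary, the claim follows.

*Step 2.* Choose a weakly null subsequence $\{\xi_j\}$ of $\{x_n\}$ as in Lemma 3. Fix $t\in(0,1)$ so small that $\eta:=Ct^{1-1/r}\le\|g\|/20$. Let $A_k(i)$ be the set of points

$$(1-t)^kg+\sum_{l=0}^{k-1}t(1-t)^l\xi_{j_l},\qquad i\le j_0<\dots<j_{k-1}.$$

Since $\sum_l(t(1-t)^l)^r\le t^{r-1}$, we have

$$\|p-(1-t)^kg\|\le\eta\qquad(p\in A_k(i)). \tag{4}$$

Let $k^*$ be the first $k$ with $(1-t)^k<1/2$. We show by induction that for each $k\le k^*$ there is an afps $\{p_i\}$ with $p_i\in A_k(i)$ and $\liminf\|p_i\|\ge\|g\|-4\eta$. For $k=0$ take $p_i=g$.

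Suppose $\{p_i\}$ is given for some $k<k^*$, and let $\varphi_i$ be a norming functional of $p_i$. By (4),

$$(1-t)^k\varphi_i(g)\ge\|p_i\|-\eta\ge(1-t)^k\|g\|-2\eta,$$

so $\varphi_i(g)\ge\|g\|-4\eta$. Applying $\varphi_i$ to $(1-t)p_i+tg$ gives $\Theta(g)\ge\|g\|-4\eta$. The function $\Theta$ is convex and continuous, hence weakly lower semicontinuous. By Step 1,

$$\lim_j\Theta(\xi_j)=\lim_n\Theta(x_n)\ge\Theta(g)\ge\|g\|-4\eta .$$

Choose $i(j)>j$ such that $p_j'=(1-t)p_{i(j)}+t\xi_j$ has norm at least $\Theta(\xi_j)-1/j$. Then $p_j'\in A_{k+1}(j)$, and $\{p_j'\}$ is an afps by Lemma 4. This completes the induction.

For $k=k^*$, (4) gives $\|p_i\|\le\|g\|/2+\eta<\|g\|-4\eta$, a contradiction. □

## 3. The Algorithm

Let $T:E\to E$ be nonexpansive with $Fix(T)\ne\emptyset$.

---

**Algorithm 1** Inertial Krasnoselskii–Mann iteration with tolerances $\{\epsilon_n\}$.

1. Fix $\theta\in[0,1)$, $\{\epsilon_n\}\subset[0,\infty)$ and $x_0,x_1\in E$. Put $n=1$.
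2. Take any $\theta_n\in[0,\bar\theta_n]$, where $\bar\theta_n=\min\{\theta,\ \epsilon_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\bar\theta_n=\theta$ otherwise.
3. Obtain $w_n$ and $x_{n+1}$ from (2).
4. Increase $n$ by one and return to 2.

---

**Remark 1.** Every run of (2) with $\theta_n\in[0,\theta]$ is a run of Algorithm 1 with $\epsilon_n=\theta_n\|x_n-x_{n-1}\|$. So the theorem below applies whenever $\sum\rho_E(\theta_n\|x_n-x_{n-1}\|)<\infty$.

### Convergence Analysis

**Theorem 1.** *Let $E$ be a Banach space and $T:E\to E$ nonexpansive with $Fix(T)\ne\emptyset$. Let $\{x_n\}$ be generated by Algorithm 1 with $0<a\le\lambda_n\le b<1$ and*

$$\sum_{n=1}^\infty\rho_E(\epsilon_n)<\infty. \tag{5}$$

*(i) The limit $\lim\|x_n-p\|$ exists for each $p\in Fix(T)$, and there is $C$ such that*

$$\|x_n-Tx_n\|\le C\Big(\frac1{\sqrt n}+\max_{n/2-1\le k\le n}\epsilon_k\Big)\qquad(n\ge4). \tag{6}$$

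*In particular $\|x_n-Tx_n\|\to0$, and $\|x_n-Tx_n\|=O(n^{-1/2})$ if $\{\epsilon_n\}$ is nonincreasing.*

*(ii) If $E$ is uniformly convex, then $\{x_n\}$ converges weakly to a point of $Fix(T)$.*

**Proof.** By Lemma 1 and (5), $\sum\epsilon_n^2<\infty$. The letter $C$ denotes constants independent of the indices. Put

$$c=\frac{1-b}4,\quad \theta_*=c^2(1-\theta),\quad \Delta_n=x_n-x_{n-1},\quad y_n=x_n+c\Delta_n,\quad R_n=Tw_n-w_n .$$

Call an index $n$ *small* if $\theta_n\le\theta_*$, and *large* otherwise. For large indices, $\|\Delta_n\|\le\epsilon_n/\theta_*$.

For $s\in[0,c]$, (2) gives the identity

$$x_{n+1}+s\Delta_{n+1}=h\,Tw_n+(1-h)(x_n+s'\Delta_n), \tag{7}$$

where

$$h=(1+s)\lambda_n\in[a,1-3c],\qquad s'=\frac{(1+s)(1-\lambda_n)\theta_n}{1-h}\in\Big[0,\frac{\theta_n}{2c}\Big].$$

If $n$ is small, then $\theta_n\le c$ and $s'\le c$. Let $\beta_n$ and $\theta_n'$ be the values of $h$ and $s'$ for $s=c$. Then

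$$(1-\beta_n)(\theta_n'-\theta_n)=c\theta_n,\qquad \beta_n\theta_n+(1-\beta_n)\theta_n'=(1+c)\theta_n. \tag{8}$$

**Step 1: $\{V(x_n)\}$ converges for every $V\in\mathcal V(T)$.** By Lemma 5 it suffices to treat $W\in\mathcal V(T)$ satisfying (3). Put

$$u_n=W(x_n)-W(x_{n-1}),\qquad f_n(s)=W(x_n+s\Delta_n)-W(x_n)-su_n,\qquad g_n=\frac{f_n(c)}{1+c}.$$

The function $f_n$ is convex and vanishes at $-1$ and $0$. It is therefore nonnegative outside $(-1,0)$ and nondecreasing on $[0,\infty)$. Note that

$$W(y_{n+1})=W(x_n)+(1+c)(u_{n+1}+g_{n+1}).$$

Apply $W$ to (7) with $s=c$. By convexity, $W(Tw_n)\le W(w_n)$ and (8),

$$u_{n+1}+g_{n+1}\le\theta_nu_n+\frac{\beta_nf_n(\theta_n)+(1-\beta_n)f_n(\theta_n')}{1+c}. \tag{9}$$

If $n$ is small, use $f_n(s)\le(s/c)f_n(c)$ on $[0,c]$. The right side of (9) is then at most $\theta_n(u_n+g_n)+(\theta_*/c)g_n$.

If $n$ is large, put $S=1/(2c)>1$. Once $S\epsilon_n/\theta_*\le1$, (3) and Lemma 1 give, for $0\le s\le S$,

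$$f_n(s)\le f_n(S)+f_n(-S)\le C\rho(S\|\Delta_n\|)\le C\rho(\epsilon_n).$$

In both cases, $s_n=(u_n+g_n)_+$ satisfies, from some index on,

$$s_{n+1}\le\theta s_n+\frac{1-\theta}4\,g_n+C\rho(\epsilon_n).$$

Let $H_n=W(x_n)+g_n+\frac{1+\theta}{1-\theta}s_n\ge0$. Then

$$H_{n+1}-H_n\le\frac2{1-\theta}s_{n+1}-\frac{1+\theta}{1-\theta}s_n-g_n\le-s_n-\frac{g_n}2+C\rho(\epsilon_n).$$

By (5), $\{H_n\}$ converges and $s_n,g_n\to0$. Hence $\{W(x_n)\}$ converges.

In particular $\lim\|x_n-p\|$ exists for $p\in Fix(T)$. So the set of all $x_n$, $y_n$, $Tw_n$ has finite diameter $D$. The next two steps use

$$w_k-w_{k-1}=\lambda_{k-1}R_{k-1}+\theta_k\Delta_k,\qquad \|R_k\|\le\|R_{k-1}\|+2\|w_k-w_{k-1}\|. \tag{10}$$

**Step 2: if $2\le N\le n$, the index $N$ is large and $N+1,\dots,n$ are small, then $\|R_n\|\le C(\epsilon_{N-1}+\epsilon_N)$.**

Put $P_k=Tw_{k-1}-y_k=(1-\lambda_{k-1})R_{k-1}-c\Delta_k$. We have $\|\Delta_N\|\le\epsilon_N/\theta_*$ and $\Delta_{k+1}=\theta_k\Delta_k+\lambda_kR_k$. Together with (10), this shows successively that $R_{N-1}$, $R_N$, $\Delta_{N+1}$ and $P_{N+1}$ have norm at most $C(\epsilon_{N-1}+\epsilon_N)$.

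Define

$$d_{N+1}=a,\qquad d_{k+1}=\theta_kd_k+\lambda_k,\qquad p_k=1-\lambda_{k-1}-cd_k .$$

For $N<k\le n+1$ we have $d_k\in[a,2]$ and $p_k\ge2c$. Hence, with $M=C(\epsilon_{N-1}+\epsilon_N)$ for a suitable $C$, the inequalities

$$\|R_{k-1}\|\le M,\qquad\|\Delta_k\|\le Md_k,\qquad\|P_k\|\le Mp_k \tag{11}$$

hold for $k=N+1$. Suppose they hold for some $k\le n$. The vector $Q_k=Tw_k-y_k=(Tw_k-Tw_{k-1})+P_k$ satisfies

$$\|Q_k\|\le M(\lambda_{k-1}+\theta_kd_k+p_k)=M\big(1-(c-\theta_k)d_k\big).$$

Since $R_k=Q_k+(c-\theta_k)\Delta_k$, we get $\|R_k\|\le M$, and then $\|\Delta_{k+1}\|\le Md_{k+1}$. By (7), $P_{k+1}=(1-\beta_k)\big(Q_k+(c-\theta_k')\Delta_k\big)$. So (8) gives

$$\|P_{k+1}\|\le M(1-\beta_k)\big(1-(\theta_k'-\theta_k)d_k\big)=M(1-\beta_k-c\theta_kd_k)=Mp_{k+1}.$$

Thus (11) holds up to $k=n+1$.

**Step 3: if $n-m,\dots,n$ are small and $m\ge1$, then $\|w_n-w_{n-1}\|\le C/\sqrt m$.**

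We may assume $m\ge1+2/a$. Relabel these indices as $0,\dots,m$, and redefine the parameters for $k<0$ by $\theta_k=0$ and $\lambda_k=a$.

For $k\le m$, start from $s=\theta_k$ and iterate the rule $s\mapsto(h,s')$ of (7) backwards. This produces numbers $h_{k,j}\in[a,1-3c]$, $j<k$, which depend only on the parameters. Put

$$\pi_{k,j}=h_{k,j}\prod_{j<i<k}(1-h_{k,i}),\qquad\text{so that}\quad\sum_{j<k}\pi_{k,j}=1 .$$

For $0\le k\le m$, (7) yields

$$w_k=\sum_{0\le j<k}\pi_{k,j}Tw_j+\Big(\sum_{j<0}\pi_{k,j}\Big)v_k\quad\text{for some }v_k\in[x_0,y_0]. \tag{12}$$

We next introduce a time scale. Let $d_k=a$ for $k\le0$ and $d_{k+1}=\theta_kd_k+\lambda_k$. Take reals $\xi_k$ with $\xi_k-\xi_{k-1}=d_k$, and put $\tau_k=\xi_k+\theta_kd_k$. Then $(\xi_k,\tau_k)$ satisfies (2) for the real map $t\mapsto t+1$, so (7) applies to it. Since $\tau_k$ grows at most linearly in $|k|$ and the weights decay geometrically,

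$$\tau_k=1+\sum_{j<k}\pi_{k,j}\tau_j,\qquad \tau_k-\tau_{k-1}=\lambda_{k-1}+\theta_kd_k\in[a,2]. \tag{13}$$

Let $X_i$ and $X_i'$ be Markov chains with transition probabilities $\pi$, started at $m$ and $m-1$. They move independently until they coincide, and together afterwards. Put $G(k,k')=\|w_k-w_{k'}\|$ if $k,k'\ge0$, and $G(k,k')=D$ otherwise. By (12) and nonexpansiveness, $G(X_i,X_i')$ is a submartingale. Therefore, with $J=\lfloor a(m-1)/2\rfloor$,

$$\|w_m-w_{m-1}\|\le D\big(\mathbb P(X_J\ne X_J')+\mathbb P(X_J<0)+\mathbb P(X_J'<0)\big). \tag{14}$$

Given the past, each jump is stochastically dominated by a geometric variable with mean $1/a$. By Chebyshev's inequality, the last two probabilities are at most $C/m$.

To bound the first probability, let $S_i=\tau_{X_i}-\tau_{X_i'}$. This is a martingale by (13), and it vanishes exactly when $X_i=X_i'$. Put $\Lambda=8\sqrt J$ and $B=4/a^3$. Define the concave function $\psi$ by

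$$\psi(u)=u\ \ (u\le0),\qquad\psi(u)=u-\frac{u^2}{2\Lambda}\ \ (0\le u\le\Lambda),\qquad\psi(u)=\frac\Lambda2\ \ (u\ge\Lambda),$$

and let $\Phi(u)=\psi(|u|)+B\mathbf 1_{u\ne0}$.

Condition on $(X_i,X_i')=(k,k')$ with $k>k'$; the case $k<k'$ is symmetric. Put $s=\tau_k-\tau_{k'}$ and $\varpi=\mathbb P(X_{i+1}<k')$. Both chains move to $k'-1$ with probability at least $a^2\varpi$. Moreover,

$$\mathbb E(S_{i+1})_-\le2\,\mathbb E(k'-X_{i+1})_+\le2\varpi/a .$$

Since $\psi(|u|)\le\psi(u)+2u_-$, the choice of $B$ gives

$$\mathbb E\Phi(S_{i+1})\le B+\mathbb E\psi(S_{i+1})\le B+\psi(s)=\Phi(s).$$

If $s\le\Lambda/2$, the second inequality can be improved. The moves to $(k-1,k'-1)$ and to $(k-1,k'-2)$ each have probability at least $3ca^2$. They give two values of $S_{i+1}$ in $(0,\Lambda]$ that differ by at least $a$. One of these values is at distance at least $a/2$ from $s$, and there $\psi$ lies at least $a^2/(8\Lambda)$ below its tangent at $s$. Removing the conditioning, we obtain

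$$\mathbb E\Phi(S_{i+1})\le\mathbb E\Phi(S_i)-\frac{3ca^4}{8\Lambda}\,\mathbb P(0<|S_i|\le\Lambda/2).$$

As $\Phi(S_0)\le B+2$, Markov's inequality also gives $\mathbb P(|S_i|>\Lambda/2)\le8(B+2)/(3\Lambda)$. The events $\{S_i\ne0\}$ decrease with $i$, so

$$J\,\mathbb P(S_J\ne0)\le\sum_{i<J}\mathbb P(S_i\ne0)\le C\Big(\Lambda+\frac J\Lambda\Big)\le C\sqrt J .$$

With (14), this proves Step 3.

**Step 4: conclusion.** If $[n/2,n]$ contains a large index, apply Step 2 to the last one. Otherwise, Step 3 and (10) give $\|R_n\|\le C(n^{-1/2}+\epsilon_n)$. Since $\|x_n-Tx_n\|\le\|R_n\|+2\epsilon_n$, we obtain (6). If $\{\epsilon_n\}$ is nonincreasing, then $\sum\epsilon_n^2<\infty$ forces $\epsilon_n=o(n^{-1/2})$. This proves (i).

Thus $\{x_n\}$ is an afps, and (ii) follows from Step 1 and Lemma 6. □

We now apply Theorem 1 to inclusions. Let $E$ be $q$-uniformly smooth, with generalized duality mapping $j_q$. Let $k_q$ be the best constant in $\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+k_q\|y\|^q$.

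**Theorem 2.** *Let $E$ be uniformly convex and $q$-uniformly smooth. Let $B:E\to2^E$ be $m$-accretive, and let $A:E\to E$ satisfy $\langle Ax-Ay,j_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q$ for all $x,y$ and some $\alpha>0$. Assume that $(A+B)^{-1}(0)\ne\emptyset$, $0<r<(\alpha q/k_q)^{1/(q-1)}$, $0<a\le\lambda_n\le b<1$ and $\{\epsilon_n\}\in\ell_q$. Then Algorithm 1 with $T=(I+rB)^{-1}(I-rA)$ converges weakly to a zero of $A+B$, and (6) holds.*

**Proof.** Under these hypotheses $T$ is nonexpansive and $Fix(T)=(A+B)^{-1}(0)$ [14] (Lemmas 3.1 and 3.3). Since $\rho_E(t)\le Ct^q$, Theorem 1 applies. □

**Remark 2.** We compare these results with earlier work.

1. Since $\rho_E(t)\le t$, Theorems 1 and 2 contain Theorems 1 and 2 of [1]. In $q$-uniformly smooth spaces they also allow the non-summable tolerances $\epsilon_n=n^{-\alpha}$ with $1/q<\alpha\le1$.
2. In Hilbert spaces, the condition of Remark 1 is $\sum\theta_n^2\|x_n-x_{n-1}\|^2<\infty$, which follows from the on-line condition of [2,3]. The positive-part recursion in Step 1 develops their argument. The conditions of [4–6] are of a different kind and are not covered here.
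3. The published weak convergence theorems that we know for uniformly convex spaces need a Fréchet differentiable norm [7], Opial's property, or the Kadec–Klee property of the dual [8]. Lemma 6 needs none of these. Conditions of this kind hold in $L_p$, but they do not yield (5) or (6) there.
4. If the inertia is treated as an error and the iterates are known to be bounded, [10] (Corollary 3.5) gives the residual bound $O(n^{1/2-\alpha})$ for $\epsilon_n=n^{-\alpha}$ with $1/2\le\alpha<1$. For such $\alpha>1/q$, Theorem 1 gives $O(n^{-1/2})$ in $q$-uniformly smooth spaces. In general Banach spaces this order cannot be improved, even without inertia: take the right shift on $\ell_1$, $\lambda_n=1/2$, and the first unit vector as starting point.
5. Bounding distances between iterates through a pair of Markov chains is an idea of Cominetti, Soto and Vaisman [9], building on Baillon and Bruck [16]. Step 3 adapts it to varying inertia. Changes of variable like $y_n$, which remove negative coefficients, are familiar for multistep methods [17].

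## 4. Sharpness and Examples

We say that $E$ has an *extremal plane* if there are independent unit vectors $e_1,e_2$ whose span is the range of a norm-one projection, and $N(s,z)=\|se_1+ze_2\|$ satisfies, for some $c_0>0$,

$$N(s,z)=N(|s|,|z|),\qquad N(1,t)-1\ge c_0\rho_E(t)\quad(0\le t\le1). \tag{15}$$

The first property makes $N$ nondecreasing in $|s|$ and in $|z|$.

**Theorem 3.** *Suppose that $E$ has an extremal plane, $\theta\in(0,1)$, and $\{\epsilon_n\}$ is nonincreasing with $\sum\rho_E(\epsilon_n)=\infty$. Then there are $\lambda\in(0,1)$, a nonexpansive $T:E\to E$ with $Fix(T)\ne\emptyset$, and $x_0,x_1\in E$ such that Algorithm 1 with $\lambda_n=\lambda$ and $\theta_n=\bar\theta_n$ does not converge weakly.*

**Proof.** It suffices to construct $T$ on the plane and compose it with the projection. In our example the inertia keeps the second coordinate oscillating, and this oscillation makes the first coordinate drift.

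Choose $\lambda\in(0,1)$ with $\nu:=\lambda^2+\lambda-1>\max\{\theta,1/(1+\theta)\}$; note that $\nu<1$. Put $K=8L+1$. Choose $\gamma\in(0,1)$ so small that

$$\gamma LK^2\le(1-\lambda)c_0,\qquad\theta+2\gamma\le\nu,\qquad(1-\gamma)(1+\theta-\sqrt\theta)\ge\sqrt\theta. \tag{16}$$

Let $\mu(r)=\gamma\rho(r)$, and let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$. Call $\sigma:[0,1]\to[-1,1]$ *admissible* if $|\sigma(r)-\sigma(r')|\le|\log(r/r')|$ for $r,r'>0$. For such $\sigma$ define

$$T_\sigma(s,z)=\big((1-\mu(r))\chi(s)+\mu(r)\sigma(r),\ -\lambda z\big),\qquad r=\min\{|z|,1\}.$$

Every point $(s,0)$ with $|s|\le1$ is fixed.

*Step 1: $T_\sigma$ is nonexpansive.* Take points $(s,z)$ and $(s',z')$, with corresponding values $r\ge r'$. We may assume $|s|,|s'|\le1$ and $r>0$. Put $\alpha=|s-s'|$ and $\beta=|z-z'|\ge r-r'$. The first coordinates of the images differ by

$$(1-\mu(r))(s-s')+(\mu(r)-\mu(r'))(\sigma(r)-s')+\mu(r')(\sigma(r)-\sigma(r')).$$

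By Lemma 1, $\mu(r)-\mu(r')\le\beta\mu(2r)/r\le4L\beta\mu(r)/r$. The last term has absolute value at most $\beta\mu(r)/r$, because $\mu(t)/t$ is nondecreasing. So the difference is bounded in absolute value by

$$\alpha'=(1-\mu(r))\alpha+K\beta\mu(r)/r .$$

If $K\beta\le\alpha r$, then $\alpha'\le\alpha$ and we are done. Otherwise $\beta/\alpha>r/K$. The function $(N(1,t)-1)/t$ is nondecreasing, so (15) and Lemma 1 give

$$N(\alpha,\beta)-\alpha\ge c_0\beta\,\frac{\rho(r/K)}{r/K}\ge\frac{c_0\beta\rho(r)}{LKr}.$$

The case $\alpha=0$ is included by continuity. By convexity of $N$ and (16),

$$N(\alpha',\lambda\beta)\le N(\alpha,\beta)-(1-\lambda)\big(N(\alpha,\beta)-\alpha\big)+K\beta\mu(r)/r\le N(\alpha,\beta).$$

*Step 2: estimates for the iterates.* Start from $x_0=(0,\epsilon_1)$ and $x_1=(0,-\epsilon_1)$. Write

$$x_n=(s_n,z_n),\quad w_n=(u_n,\omega_n),\quad r_n=\min\{|\omega_n|,1\},\quad\mu_n=\mu(r_n)\le\gamma .$$

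We claim that $1\pm s_n\ge\sqrt\theta\,(1\pm s_{n-1})\ge0$ for all $n$. This holds for $n=1$. If it holds for $n$, then

$$1\pm u_n\ge(1+\theta-\sqrt\theta)(1\pm s_n)\ge0. \tag{17}$$

Hence $|u_n|\le1$ and

$$s_{n+1}=u_n+\lambda\mu_n(\sigma(r_n)-u_n). \tag{18}$$

So $1\pm s_{n+1}\ge(1-\gamma)(1\pm u_n)$, and (16) completes the induction.

Next, $z_{n+1}=-\nu\omega_n$. The numbers $Z_n=(-1)^nz_n$ are therefore positive, and

$$|\omega_n|=Z_n+\theta_n(Z_n+Z_{n-1}),\qquad Z_{n+1}=\nu|\omega_n|\le\nu(Z_n+\epsilon_n). \tag{19}$$

We also have $|s_n-s_{n-1}|\le Z_n$. Indeed, inductively, (18) and $\mu_n\le\gamma|\omega_n|$ give

$$|s_{n+1}-s_n|\le\theta Z_n+2\gamma|\omega_n|\le(\theta+2\gamma)|\omega_n|\le Z_{n+1}.$$

Thus $\|x_n-x_{n-1}\|\le2(Z_n+Z_{n-1})$.

If $\theta_n<\theta$, then $\theta_n\|x_n-x_{n-1}\|=\epsilon_n$, so $|\omega_n|\ge\epsilon_n/2$. If $\theta_n=\theta$ and $n\ge2$, then $|\omega_n|\ge(1+\theta)\nu|\omega_{n-1}|\ge|\omega_{n-1}|$. Since $|\omega_1|\ge\epsilon_1$ and $\{\epsilon_n\}$ is nonincreasing,

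$$|\omega_n|\ge\epsilon_n/2\quad\text{for all }n.$$

If $\epsilon_n\not\to0$, then $z_n$ alternates in sign and stays away from $0$, and the proof is finished. So assume $\epsilon_n\to0$. By (19) and Lemma 1, for every admissible $\sigma$,

$$r_n>0,\qquad r_n\to0,\qquad\sum\mu_n=\infty .$$

*Step 3: choice of $\sigma$.* Suppose first that $\sigma=1$ on some interval $(0,r]$, and put $d_n=1-s_n\ge0$. For large $n$, (18) reads

$$d_{n+1}-d_n=\theta_n(d_n-d_{n-1})-\lambda\mu_n(1-u_n).$$

Hence $(d_{n+1}-d_n)_+$ decays geometrically, $\{d_n\}$ converges, and $\sum\mu_n(1-u_n)<\infty$. By (17), $\sum\mu_nd_n<\infty$, so $s_n\to1$. In the same way, $s_n\to-1$ if $\sigma=-1$ near $0$.

Start with $\sigma_1\equiv-1$, $n_0=0$ and $t_0=1$. Suppose that $\sigma_k$ is admissible and equals $(-1)^k$ on an interval to the right of $0$. In the run with $\sigma_k$, choose $n_k>n_{k-1}$ with $|s_{n_k}-(-1)^k|<1/2$. Then choose $0<t_k<e^{-2}t_{k-1}$ such that $t_k<r_n$ for all $n\le n_k$ and $\sigma_k=(-1)^k$ on $(0,t_k]$. Define $\sigma_{k+1}$ to be

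- equal to $\sigma_k$ on $[t_k,1]$,
- equal to $(-1)^{k+1}$ on $[0,e^{-2}t_k]$,
- affine in $\log r$ in between.

This function is admissible. The $\sigma_k$ converge on $(0,1]$ to a function $\sigma$, which is admissible once we set $\sigma(0)=0$. It agrees with $\sigma_k$ on $[t_k,1]$, so the runs with $\sigma$ and with $\sigma_k$ agree up to time $n_k$. For $T_\sigma$ we therefore have $|s_{n_k}-(-1)^k|<1/2$ for all $k$, and $\{x_n\}$ does not converge weakly. □

**Example 1.** Let $E=L_p$ or $\ell_p$, with $1<p<\infty$. Then $E$ is uniformly convex and $\rho_E(t)\le Ct^{\min\{p,2\}}$ [11]. Two disjointly supported unit vectors $f_1,f_2$ span the range of a norm-one projection.

For $p\le2$ take $e_i=f_i$, so that $N(1,t)=(1+t^p)^{1/p}$. For $p\ge2$ take $e_{1,2}=2^{-1/p}(f_1\pm f_2)$, so that

$$N(s,z)=\Big(\frac{|s+z|^p+|s-z|^p}2\Big)^{1/p}\ge\sqrt{s^2+z^2}.$$

In both cases (15) holds. Theorems 1 and 3 now give the following.

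**Corollary 1.** *Let $E=L_p$ or $\ell_p$, $1<p<\infty$, of dimension at least two. Let $\theta\in(0,1)$ and let $\{\epsilon_n\}$ be nonincreasing. The following are equivalent.*

*(a) Every run of Algorithm 1 converges weakly, for every nonexpansive $T$ with a fixed point and every $\{\lambda_n\}$ bounded away from $0$ and $1$.*

*(b) $\sum\epsilon_n^{\min\{p,2\}}<\infty$.*

**Example 2.** *For every Banach space $X$ there is a two-dimensional uniformly convex space $E$ that satisfies (15) and has $\rho_E$ equivalent to $\rho_X$ on $[0,1]$.*

Put $\tilde\rho(t)=\sup_{k\ge1}\rho_X(kt)/k^2$. By Lemma 1, $\rho_X\le\tilde\rho\le L\rho_X$. Also $\tilde\rho(t)/t$ is nondecreasing and $\tilde\rho(t)/t^2$ is nonincreasing. Let $M$ be the multiple of $t^2+\int_0^t\tilde\rho(s)\,ds/s$ with $M(1)=1$. The integral lies between $\tilde\rho(t/2)$ and $\tilde\rho(t)$, so $M$ is equivalent to $\rho_X$ on $[0,1]$. Moreover, $M$ is strictly convex and $u\mapsto M(\sqrt u)$ is concave. In particular $M(kt)\le k^2M(t)$ for $k\ge1$.

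Let $E$ be $\mathbb R^2$ with the norm $N$ whose unit ball is $\{\mathcal I\le1\}$, where $\mathcal I(s,z)=M(|s|)+M(|z|)$. This space is strictly convex, hence uniformly convex. For $t\le1$, the number $r=N(1,t)\in[1,2]$ satisfies

$$M(t)/4\le M(t/r)=1-M(1/r)\le1-r^{-2}\le2(r-1).$$

Thus $\rho_E(t)\ge N(1,t)-1\ge M(t)/8$.

For the upper bound, let $N(x)=1$, and let $\varphi$ be a norming functional of $x$. If $\varphi(v)=0$, then $\mathcal I(x\pm v)\ge N(x\pm v)\ge1$. Concavity of $M(\sqrt{\cdot})$ gives $\mathcal I(x+v)+\mathcal I(x-v)\le2+2\mathcal I(v)$. Hence $N(x\pm v)\le1+4M(N(v))$.

If $N(h)=t\le1/2$, write $h=\alpha x+v$ with $\alpha=\varphi(h)$. Then $|\alpha|\le t$ and $N(v)\le2t$, so

$$N(x\pm h)\le(1\pm\alpha)\big(1+4M(4t)\big).$$

Therefore $\rho_E(t)\le64M(t)$ for $t\le1/2$. The same bound holds on $[1/2,1]$, since $\rho_E\le1\le4M$ there. This proves the assertion.

**Remark 3.** By Example 2 and Theorem 3, for nonincreasing tolerances and $\theta>0$, no condition weaker than (5) is sufficient in all uniformly convex spaces with a given modulus of smoothness, up to equivalence. The choice $X=\ell_1$ gives a uniformly convex plane in which summability is necessary.

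The restriction $\theta<1$ is also needed. Take $\theta=1$, $T=I$, $\theta_n=\bar\theta_n$, $\|x_1-x_0\|=\epsilon_1$ and $\{\epsilon_n\}$ nonincreasing. The iterates then move along a ray in steps of length $\epsilon_n$, so they diverge unless $\{\epsilon_n\}\in\ell_1$.

## 5. Conclusions

With relaxation parameters bounded away from $0$ and $1$ and inertia bounded away from $1$, the inertial Krasnoselskii–Mann method converges weakly in every uniformly convex space when a fixed point exists and $\sum\rho_E(\epsilon_n)<\infty$. For nonincreasing tolerances it keeps the residual rate $O(n^{-1/2})$ of the classical method, in any Banach space.

We proved necessity of the condition for nonincreasing tolerances, in spaces with an extremal plane, and with a relaxation parameter chosen close to $1$ depending on $\theta$. We have not determined the exact condition for non-monotone tolerances or in spaces without such a plane.
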